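# Decentralized Stochastic Optimization with Noisy Constraints: The First Six Cost No More Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies decentralized minimization of a smooth non-convex expectation plus a convex regularizer, under smooth convex inequality constraints. When the constraints can be evaluated exactly, Sharma, Idrees, Arora and Rajawat obtain an $\epsilon$-KKT point by prox-linearization with $O(\epsilon^{-3/2})$ stochastic oracle calls. We ask how the cost depends on the number $s$ of constraints that can only be sampled. For every fixed $s\ge1$, we prove that the optimal number of calls is $\tilde\Theta(\epsilon^{-p_s})$, where
$$p_s=\max\Big\{2,\ \frac52-\frac4{s+2}\Big\}.$$
Thus the first noisy constraint raises the exponent to $2$, the next five leave it unchanged, and each later one raises it again. The upper bound improves, for every $s$, on the $O(\epsilon^{-5/2})$ rate of variance-reduced prox-linear methods. Our algorithm estimates the constraints coarsely, sweeps through the possible estimation errors while descending, and measures accurately only once. The lower bound holds for all randomized algorithms.

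## I. Introduction

A network of $n$ agents seeks to solve
$$\min_{x\in\mathbb R^d}\ f(x)+h(x)\quad\text{s.t.}\quad g_k(x)\le0,\quad 1\le k\le m. \tag{P}$$
Here $f(x)=\frac1n\sum_i\mathbb E f_i(x,\xi_i)$ is smooth and possibly non-convex, $h$ is a known finite convex function, and each $g_k$ is smooth and convex. The first $s$ constraints are *noisy*:
$$g_k(x)=\frac1n\sum_{i=1}^n\mathbb E\,g_{ik}(x,\xi_i),\qquad 1\le k\le s.$$
The other constraints, of which there may be any number, have exact values and gradients available at every agent. A stochastic first-order (SFO) call at agent $i$ takes a point $x$ and a new or previously drawn sample $\xi_i$. It returns $\nabla f_i(x,\xi_i)$ and $\{g_{ik}(x,\xi_i),\nabla g_{ik}(x,\xi_i)\}_{k\le s}$.

Sharma et al. [1] treat $s=0$ with an exact penalty and linearized constraints. Their output must lie near a point that is feasible, almost stationary and exactly complementary. This is the constrained counterpart of the near-stationarity criterion of [9]. As in [1], $\epsilon$ bounds *squared* norms, and all rates below are converted to this convention.

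For noisy constraints, proximal-point and penalty subgradient methods need $O(\epsilon^{-3})$ calls, even for non-smooth problems [4], [5]. Rates of order $\epsilon^{-5/2}$ are known for criteria that tolerate constraint errors of order $\sqrt\epsilon$ [6]–[8]. The closest work is by Zhang and Xiao [2], who list exact penalties among their applications. Their prox-linear method uses $O(\epsilon^{-3/2})$ sampled Jacobians and $O(\epsilon^{-5/2})$ sampled values; see also [3]. To our knowledge, $\epsilon^{-5/2}$ was the best available rate for (P) under the criterion of [1], for every $s\ge1$. None of these exponents depends on how many constraints are noisy.

**Table I.** SFO complexity, with dependence on $n$ omitted.

| Method | Noisy constraints | SFO calls |
|---|---|---|
| D-SMPL, D-SCAMPL [1] | none | $O(\epsilon^{-3/2})$ |
| Proximal point [4], penalty subgradient [5] | any number | $O(\epsilon^{-3})$ |
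| Variance-reduced prox-linear [2], [3] | any number | $O(\epsilon^{-5/2})$ |
| **This work**, upper and lower bounds | $1\le s\le6$ | $\tilde\Theta(\epsilon^{-2})$ |
| **This work**, upper and lower bounds | fixed $s\ge7$ | $\tilde\Theta(\epsilon^{-5/2+4/(s+2)})$ |

Our contributions are the following.

- We propose D-SWEEP, which solves the linearly constrained subproblem of [1] with deliberately shifted constraints. It uses $\tilde O(\epsilon^{-p_s}+n\epsilon^{-1/2})$ calls across the network, in any dimension and for arbitrarily heterogeneous agents.
- We show that every randomized algorithm needs $\Omega(\epsilon^{-p_s})$ calls. This holds even with a noiseless objective, bounded noise, $h=0$, and a single exact linear constraint.

Several tools are borrowed. The first-order-corrected differences come from [2], and the use of nested reference points from [11]. We index reference points by a binary counter as in [12], and use the median-of-means estimator as in [13]. The passage from a short step to near-stationarity follows [10]. The hard instance builds on the randomly rotated chains of [14], [15]. The new ingredients are the sweep, the recursion that makes a trial cost $\tilde O(1)$ calls on average, and a chain whose links are unlocked by constraint values.

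### A. Notations and Organization

The Euclidean norm is $\|\cdot\|$, the feasible set is $\mathcal X$, and $[a]_+=\max\{a,0\}$. Constants in $O(\cdot)$ may depend on $s$ and on the constants of Section III-D, but not on $d,m,n$ or $\epsilon$. A tilde hides powers of $\log(1/\epsilon)$. Throughout, $\epsilon$ is sufficiently small.

Section II gives an example and Section III develops the algorithm. Sections IV and V prove the upper and lower bounds, and Section VI concludes.

## II. Motivating Example

In the navigation problem of [1], several users plan trajectories $x^j(\cdot)$ for a fleet of surface vehicles. Each user samples a private forecast $\vartheta(\cdot,\xi_i)$ of the ocean current. The limits imposed there concern speed over ground, which can be computed exactly.

A battery limit depends on the current. For vehicle $j$ with budget $E_j$, it reads
$$\frac1n\sum_{i=1}^n\sum_\tau\mathbb E\big\|x^j(\tau+1)-x^j(\tau)-\vartheta(x^j(\tau),\xi_i)\Delta t\big\|^2\le E_j .$$
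This constraint is convex when the forecasts are affine in position, but no user can evaluate it. The resulting problem has many exact constraints and one noisy constraint per vehicle. This is the regime of large $m$ and small $s$ that we study.

## III. Algorithm Development

### A. Challenge

We use the penalized objective of [1],
$$F(x)=f(x)+h(x)+\gamma\max_k[g_k(x)]_+ .$$
It is convenient to replace every function $a(x)$ in the problem by $K^2a(x/K)$, where $K\approx\epsilon^{-1/2}$. In these *scaled units*:

- distances and gradients are multiplied by $K$, so the target accuracy is about $1$;
- smoothness constants and $\gamma$ are unchanged;
- gradient noise has size $O(K)$, while value noise and the initial gap have size $O(K^2)$.

If two active constraints are nearly parallel, shifting one by a unit can move the KKT point by a unit. Constraint values are therefore needed to unit accuracy, which takes $K^4$ samples. Such a measurement is useful over a distance of about $K$, and the iterates may travel a distance $K^2$. This explains the known rate $K^5=\epsilon^{-5/2}$.

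Suppose instead that we measure to accuracy $q$, at cost $K^4/q^2$, and try all $O(q^s)$ possible errors. If the method stalls for every trial value, it has stalled for the correct one, and a single accurate measurement identifies that trial. This suggests the cost
$$K^4+K\min_q\big(K^4/q^2+q^s\big)\asymp K^{2p_s}.$$

Two obstacles remain. The estimation error changes as the iterate moves, so it can slip behind the search. Also, each trial may move the iterate and require a new linearization, for which we can afford only $\tilde O(1)$ calls on average.

### B. Updates via Shifted Linearization

Let $r=\max\{s,6\}$, let $q$ be a power of $16$, and set
$$\ell=q^{(r-2)/4}=2^J,\qquad K=q\ell .$$
Then
$$\ell\ge q,\qquad q^r=q^2\ell^4=K^4/q^2=K^{4-8/(r+2)}. \tag{1}$$

Write $\bar g_k^x(u)=g_k(x)+\langle\nabla g_k(x),u-x\rangle$ and $\bar g_0^x(u)=\langle\nabla f(x),u\rangle$. A *model at $x$* is a tuple $M=(M_0,\dots,M_s)$ of affine functions. Its *error* is the tuple $e_k=M_k-\bar g_k^x$. A tuple $\nu$ of affine functions is *$(\eta,R)$-small at $x$* if
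$$\|\nabla\nu_k\|\le\eta\quad(0\le k\le s),\qquad|\nu_k(x)|\le\eta R\quad(1\le k\le s).$$
Lemma 2 provides two estimators, each successful with high probability.

- $\mathrm{Fresh}(x;\eta)$ returns a model at $x$ whose error is $(\eta,K)$-small at $x$.
- $\mathrm{Move}(M,a,x;\eta,R)$ takes a model at $a$ with error $e$, where $\|x-a\|\le R$. It returns a model at $x$ with error $e+\nu$, where $\nu$ is $(\eta,R)$-small at $x$.

Given a model at $x$ and an *offset* $o\in\mathbb Z^r$, define
$$P(u)=M_0(u)+h(u)+\gamma\max\Big\{0,\ \max_{k\le s}\big(M_k(u)+o_k\big),\ \max_{k>s}\bar g_k^x(u)\Big\},$$
$$\check x=\arg\min_u\ P(u)+\tfrac12\|u-x\|^2 . \tag{2}$$
When $s<6$, the last $r-s$ offset coordinates have no effect. As in [1], (2) is a linearly constrained quadratic program when $h$ is piecewise linear.

### C. Updates via Offset Sweeping

The offset is a global variable. For $z\in\{-4q,\dots,4q\}$, *layer $z$* is the set $\{z\}\times\{-4q,\dots,4q-1\}^{r-1}$. We list each layer in an order that makes every dyadic subcube a contiguous block.

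To *advance* the offset is to take the next point of the layer, or the first point of layer $z+1$ if layer $z$ is finished. Finishing layer $4q$ *exhausts* the sweep. A *pass* is one traversal of a layer, complete or not.

The following recursion uses a threshold $\theta=O(J)$, fixed in (7).

> **Algorithm 1.** $\mathrm{Descend}(j,x,M)$
>
> If $j=0$, repeat:
> 1. Compute $\check x$ from (2) with the current offset $o$.
> 2. If $\|\check x-x\|>\theta$, return $x+(\check x-x)/\|\check x-x\|$.
> 3. Otherwise store the *record* $(t,x,o)$ and advance the offset. Here $t$ is the current index in Algorithm 2.
>
> If $j\ge1$, repeat:
> 1. Set $x'\leftarrow\mathrm{Descend}(j-1,x,M)$, and then $o'\leftarrow o$.
> 2. Set $M'\leftarrow\mathrm{Move}(M,x,x';2^{-j},2^j)$.
> 3. Set $x''\leftarrow\mathrm{Descend}(j-1,x',M')$.
> 4. If $\|o-o'\|_\infty\le2^j$, return $x''$.

A failed test in the last line discards $x'$ and $x''$, but keeps the records and the position of the sweep. By induction, all iterates of $\mathrm{Descend}(j,x,M)$ lie within distance $2^j$ of $x$.

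For $t\ge1$, let $b(t)$ be the largest power of two dividing $t$, and put $\rho_t=3b(t)+J+1$.

> **Algorithm 2.** D-SWEEP
>
> Start from $a_0=x^1$ and run at most $\lfloor KB\rfloor+1$ *phases*, with $B$ as in A4. In each phase:
> 1. Clear the records, restart the sweep at layer $-4q$, and set $M^0\leftarrow\mathrm{Fresh}(a_0;1/\ell)$.
> 2. For $t=0,\dots,q-1$:
>    - If $t\ge1$, set $M^t\leftarrow\mathrm{Move}(M^{t-b(t)},a_{t-b(t)},a_t;1/\ell,b(t)\ell)$. Then move the sweep from its current layer $z$ to the start of layer $\max\{z-\rho_t,-4q\}$.
>    - Set $a_{t+1}\leftarrow\mathrm{Descend}(J,a_t,M^t)$.
> 3. Use $a_q$ as the next $a_0$.
>
> *Selection.* As soon as a sweep is exhausted, stop all loops. Rebuild the models $M^t$ of this phase at the same points $a_t$, with $\eta=1/(4K)$ in place of $1/\ell$, and call them $\tilde M^t$. Output the point $x$ of any record $(t,x,o)$ such that
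> $$|o_k+M^t_k(a_t)-\tilde M^t_k(a_t)|\le2\quad\text{for all }k\le s.$$
> If no sweep is exhausted or no record qualifies, output $x^1$.

The agents flood their sample statistics through the network, so all of them hold the same state and produce the same output.

### D. Assumptions

The assumptions are stated in the original units. They follow [1], with the noise conditions extended to the constraints.

**A1.** The set $\mathcal X$ is nonempty and satisfies the strong Slater condition with constant $\varrho>0$. That is, for each $p\in\mathcal X$ with an active constraint, there is a strictly feasible $\breve x$ with $\min_k\{-g_k(\breve x)\}\ge\varrho\|p-\breve x\|$.

**A2.** Samples are independent across draws and agents. The quantities $\nabla f_i(x,\xi_i)$, $g_{ik}(x,\xi_i)$ and $\nabla g_{ik}(x,\xi_i)$ are unbiased, and each has variance at most $\sigma^2$.

**A3.** The sample functions are continuously differentiable, and $\mathbb E\|\nabla f_i(x,\xi_i)-\nabla f_i(y,\xi_i)\|^2\le L^2\|x-y\|^2$. The same bound holds for each $g_{ik}$. The exact constraints are $L$-smooth.

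**A4.** The function $f+h$ is $L_F$-Lipschitz. With $\gamma=(L_F+1)/\varrho$, the initial point, which may be infeasible, satisfies $F(x^1)-\inf F\le B$.

**A5.** The communication graph is connected.

We use A1 only through the following consequence of Mangasarian's error bound [16].

**Lemma 1** ([1, Lemma 1]). *Under A1, every subgradient of $\max_k[g_k(\cdot)]_+$ at a point outside $\mathcal X$ has norm at least $\varrho$.*

### E. Approximate Optimality

A random output $x$ is *$\epsilon$-KKT* if there are random $\hat x$, $h'\in\partial h(\hat x)$ and $\lambda\ge0$ such that
$$\mathbb E\|\hat x-x\|^2\le\epsilon,\qquad\mathbb E\Big\|\nabla f(\hat x)+h'+\sum_k\lambda_k\nabla g_k(\hat x)\Big\|^2\le\epsilon, \tag{3}$$
$$\mathbb P[\hat x\notin\mathcal X]\le\epsilon,\qquad\lambda_kg_k(\hat x)=0\quad\text{for all }k. \tag{4}$$

This is the criterion of [1] for a common output, with one change: we use $\nabla f$ where [1] writes the local gradient $\nabla f_i$. The two agree for identical agents. For heterogeneous agents the local version can be unattainable. For example, if $f_1(x)=x=-f_2(x)$, $h=0$ and no constraint is active, each local residual equals $1$.

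## IV. Analysis of D-SWEEP (Algorithm 2)

We work in scaled units until Theorem 1. The first lemma is proved in Appendix A.

**Lemma 2.** *The estimators can be implemented so that each invocation fails with conditional probability at most $K^{-10}$. Fresh uses $O((n+K^2/\eta^2)\log K)$ calls and Move uses $O((1+R^2/\eta^2)\log K)$ calls. In expectation, the calls are shared equally among the agents.*

The cost of the algorithm does not depend on whether the estimators succeed.

**Lemma 3.** *A phase uses $O((n+Jq^r)\log K)$ calls and $O(Jq^r)$ estimator invocations. Selection uses $O((n+K^4)\log K)$ calls.*

*Proof.* We have $\sum_{1\le t<q}b(t)=O(qJ)$ and $\sum_{1\le t<q}b(t)^2=O(q^2)$. Hence the models $M^t$ of a phase cost $O((n+q^2\ell^4)\log K)$ calls, and $q^2\ell^4=q^r$. Selection divides $\eta$ by $4q$, which replaces $q^2\ell^4$ by $O(q^4\ell^4)=O(K^4)$.

It remains to count the calls inside Descend. Each completed pass raises $z$ by one, and the total setback is $\sum_t\rho_t=O(qJ)$. At most $q$ passes are interrupted. A phase therefore has $O(qJ)$ passes.

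For $1\le j\le J$, let $T_j$ be the number of repetitions started at level $j$ during the phase. Let $Z_j$ be the number that fail the final test. If $2^j\ge8q$, then $Z_j=0$. Otherwise, the sweep finishes a dyadic cube of side $2^j$ during each failed repetition. Repetitions at one level occupy disjoint time intervals, and a pass contains at most $(8q/2^j)^{r-1}$ such cubes. Thus
$$Z_j=O\big(Jq^r2^{-j(r-1)}\big).$$

Each invocation has at most one repetition that does not fail, and each repetition makes at most two invocations at the next level. So $T_J\le q+Z_J$, and $T_j\le2T_{j+1}+Z_j$ for $j<J$. Multiplying by $16^j$ and summing gives
$$\frac78\sum_{j=1}^J16^jT_j\le q\ell^4+O(Jq^r)\sum_{j\ge1}2^{j(5-r)}=O(Jq^r),$$
since $r\ge6$. A repetition at level $j$ invokes Move at most once outside its subcalls, at cost $O(16^j\log K)$. ∎

In Lemmas 4–6 we assume that all estimators succeed. Let $e^t$ be the error of $M^t$. The *correct offset* $o_*^t\in\mathbb R^r$ has coordinates $-e_k^t(a_t)$ for $k\le s$ and zero otherwise. The next lemma shows that it cannot slip behind the sweep.

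**Lemma 4.** *For all $t$ and $k$, we have $\|\nabla e_k^t\|\le(J+1)/\ell$ and $\|o_*^t\|_\infty\le4q$. If the sweep is exhausted, some record $(t,x,o)$ satisfies $\|o-o_*^t\|_\infty\le1$.*

*Proof.* Write $e^t=e^{t-b(t)}+\nu^t$. Unrolling gives $e^t=e^0+\sum_{t'\in I(t)}\nu^{t'}$. Here $I(t)$ consists of the positive integers obtained from $t$ by clearing zero or more of its lowest binary ones. There are at most $J+1$ terms in total, which proves the gradient bound.

For $t'\in I(t)$ we have $\|a_t-a_{t'}\|\le b(t')\ell$, so $|\nu_k^{t'}(a_t)|\le2b(t')$ for $1\le k\le s$. Similarly, $|e_k^0(a_t)|\le2q$. Since $\sum_{t'\in I(t)}b(t')=t<q$, we obtain $\|o_*^t\|_\infty\le4q$.

Now let $t\ge1$ and $p=t-b(t)$. The set $I(t-1)$ consists of $I(p)$ and further indices whose values of $b$ sum to $b(t)-1$. Consequently,
$$|e_k^{t-1}(a_{t-1})-e_k^p(a_{t-1})|\le2b(t),\qquad|e_k^p(a_{t-1})-e_k^p(a_t)|\le J+1,\qquad|e_k^p(a_t)-e_k^t(a_t)|\le b(t).$$
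Hence $\|o_*^t-o_*^{t-1}\|_\infty\le\rho_t$.

Suppose that no record has the stated property. We claim that the current layer always satisfies $z\le[o_*^t]_1$. This holds initially, and a setback preserves it by the bound just proved. A completed pass records every point of layer $z$ with the same index $t$. One of these points is within $1$ of $o_*^t$ in all coordinates other than the first. Therefore $|[o_*^t]_1-z|>1$, which forces $[o_*^t]_1>z+1$ and preserves the claim. Completing layer $4q$ would then contradict $\|o_*^t\|_\infty\le4q$. ∎

For $\omega\in\mathbb R^r$, let $F_\omega$ denote $F$ with $g_k$ replaced by $g_k+\omega_k$ for $k\le s$. Then
$$|F_\omega(u)-F_{\omega'}(u)|\le\gamma\|\omega-\omega'\|_\infty . \tag{5}$$

**Lemma 5.** *Let $C_1=(1+\gamma)(4+L)$. For each subproblem (2) solved at index $t$, point $x$ and offset $o$, there is a constant $c$ such that*
$$|P(u)-c-F_{o-o_*^t}(u)|\le C_1\big(J+\|u-x\|^2\big)\quad\text{for all }u. \tag{6}$$
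*Moreover, with*
$$\theta=(3C_1+18\gamma+1)J, \tag{7}$$
*every completed step of Algorithm 2 satisfies $F(a_{t+1})\le F(a_t)-\ell$.*

*Proof.* The model at $x$ comes from $M^t$ through at most one Move per level $j\in\{1,\dots,J\}$. The level-$j$ Move ends within $2^{j-1}$ of $x$. It therefore adds at most $2^{-j}$ to the gradient error and at most $3/2$ to the value error at $x$. Also $\|x-a_t\|\le\ell$. By Lemma 4, the error $e$ of the model satisfies
$$\|\nabla e_k\|\le2\quad(0\le k\le s),\qquad|e_k(x)+[o_*^t]_k|\le\tfrac32J+J+1\le3J\quad(1\le k\le s).$$
Each exact linearization has error at most $\frac L2\|u-x\|^2$, up to an additive constant in the case of $f$. Combining these bounds with $2\|u-x\|\le J+\|u-x\|^2$ proves (6).

Next we show by induction that the output $x^+$ of $\mathrm{Descend}(j,x,M)$ satisfies
$$F_\omega(x^+)\le F_\omega(x)-2^j(\theta-3C_1J-2\gamma j), \tag{8}$$
where $\omega=o-o_*^t$ and $o$ is the offset at the time of return.

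For $j=0$, optimality in (2) gives $x-\check x\in\partial P(\check x)$, so $P(\check x)\le P(x)-\|\check x-x\|^2$. By convexity, the unit step toward $\check x$ lowers $P$ by at least $\|\check x-x\|>\theta$. Applying (6) at both endpoints gives (8).

For $j\ge1$, add the guarantees of the two subcalls in the final repetition. The first guarantee is stated for the offset $o'$. By (5), converting it to $o$ costs at most $2\gamma2^j$. This proves (8).

Finally take $j=J$. Since $\|\omega\|_\infty\le8q\le8\ell$, replacing $F_\omega$ by $F$ costs at most $16\gamma\ell$. By (7), a decrease of at least $\ell$ remains. ∎

We write $\partial F=\nabla f+\partial h+\gamma\,\partial\max_k[g_k]_+$.

**Lemma 6.** *There is a constant $C_2\ge1$ with the following property. If a record $(t,x,o)$ has $|o_k-[o_*^t]_k|\le3$ for all $k\le s$, then some $\hat x$ satisfies*
$$\|\hat x-x\|\le2\theta,\qquad\operatorname{dist}(0,\partial F(\hat x))\le2C_2\theta .$$

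*Proof.* At a record, $\|\check x-x\|\le\theta$. Let $\mathcal B$ be the closed ball of radius $\theta$ about $\check x$. Since $x-\check x\in\partial P(\check x)$, we have $P\ge P(\check x)-\theta^2$ on $\mathcal B$. By (5) and (6), $|P-c-F|=O(\theta^2)$ on $\mathcal B$. Hence $F\ge F(\check x)-C_2\theta^2$ there, for a suitable $C_2\ge1$.

Let $\hat x$ minimize $F(u)+2C_2\theta\|u-\check x\|$ over $\mathcal B$. Comparison with $u=\check x$ gives $\|\hat x-\check x\|\le\theta/2$. Thus $\hat x$ is interior, and its first-order optimality condition gives the subgradient bound. ∎

**Theorem 1.** *Under A1–A5, for every fixed $s\ge1$, D-SWEEP with a suitable $q$ returns an $\epsilon$-KKT point using*
$$\tilde O\big(\epsilon^{-p_s}+n\epsilon^{-1/2}\big)$$
*SFO calls in total. In expectation, each agent makes a $1/n$ share of them.*

*Proof.* Choose the smallest $q$ for which $K\ge3C_2\theta/\sqrt\epsilon$. Then $K=O(\epsilon^{-1/2}\log(1/\epsilon))$. By Lemma 3 and (1), the number of calls is
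$$\tilde O(Kq^r+K^4+nK)=\tilde O\big(K^{5-8/(r+2)}+nK\big),$$
as claimed. There are at most $K^6$ estimator invocations, so all succeed with probability at least $1-K^{-4}$. Consider this event.

By Lemma 5, each completed phase lowers $F$ by at least $q\ell=K$. The scaled gap is at most $K^2B$, so a sweep is exhausted within the allowed number of phases.

The proof of Lemma 4, with $\eta$ divided by $4q$, gives $|\tilde M_k^t(a_t)-g_k(a_t)|\le1$. Thus the record provided by Lemma 4 passes the selection test. Every record that passes satisfies the hypothesis of Lemma 6.

In the original units, Lemma 6 gives $\hat x$ and $v\in\partial F(\hat x)$ with $\|\hat x-x\|^2\le\epsilon/2$ and $\|v\|^2\le\epsilon/2$. If $\hat x$ were infeasible, Lemma 1 would give $\|v\|\ge\gamma\varrho-L_F=1$. Hence $\hat x\in\mathcal X$. It follows that
$$v=\nabla f(\hat x)+h'+\sum_k\lambda_k\nabla g_k(\hat x)$$
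with $h'\in\partial h(\hat x)$ and with $\lambda\ge0$ supported on the active constraints.

On the failure event, take $\hat x=x$ and $\lambda=0$. The residual is then at most $L_F$. This event has probability at most $\epsilon^2$, so (3) and (4) follow. ∎

Three consequences are worth noting.

- **Few noisy constraints.** For $s\le6$, the entire non-convex problem costs, up to logarithms, as much as measuring the constraints to accuracy $\epsilon$ at one point.
- **Network size.** Each agent makes $\tilde O(\epsilon^{-p_s}/n)$ calls in expectation whenever $n\le\epsilon^{1/2-p_s}$. The $n$-fold speedup discussed in [1] therefore survives.
- **General compositions.** Lemmas 2–6 use only convexity and Lipschitz continuity of the outer maximum, and do not use convexity of the $g_k$. Under A2–A3, they give near-stationary points at the same rate for the compositions of [2], with $h$ finite and an inner map into $\mathbb R^s$.

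## V. Analysis of Arbitrary Algorithms

We now show that $p_s$ cannot be lowered. All agents receive the same oracle, so the network may be treated as one randomized algorithm. If the agents produce different outputs, the argument applies to the output of a uniformly chosen agent.

### A. A Chain Unlocked by Constraint Values

Let $s\ge6$ and let $K$ be a large integer. In this section put $q=K^{4/(s+2)}$, so that $q\le\sqrt K$ and $q^s=K^4/q^2$. We again use scaled units.

The variable is $x=(w,y,\tau)\in\mathbb R^D\times\mathbb R^s\times\mathbb R$. An instance is specified by orthonormal vectors $U_1,\dots,U_K\in\mathbb R^D$ and by *keys* $c_1,\dots,c_K\in[0,q]^s$. Write $u_j=\langle U_j,w\rangle$. The direction $U_j$ will be revealed only near the key $c_j$. The constraints locate that key, but only through noise.

Fix smooth scalar functions whose first two derivatives are bounded by absolute constants, as follows.

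- The function $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$, and equals $0$ on $[4,\infty)$.
- The function $\phi$ vanishes on $[-1,1]$ and has $0\le\phi'\le1$. Also $\phi'=1$ on $(-\infty,-2]\cup[2,K]$, and $\phi'=0$ on $[K+1,\infty)$.
- The function $\psi$ has $\psi(0)=0$, $|\psi|\le3$ and $0\le\psi'\le1$, with $\psi'=1$ on $[-2,2]$.

For $1\le j\le K$ and a radius $R\ge K$, define
$$\mathcal C_j=\{u\in\mathbb R^K:u_1,\dots,u_{j-1}\ge K,\ u_j\le2\},$$
$$\beta_j(w)=\chi\big(64\operatorname{dist}(u,\mathcal C_j)^2/K^2\big),\qquad\zeta(w)=\chi(\|w\|^2/R^2).$$
The sets $\mathcal C_j$ are at least $K-2$ apart, so the $\beta_j$ have disjoint supports. Put
$$\bar c(w)=\zeta(w)\sum_j\beta_j(w)c_j,$$
$$G(w,v)=\zeta(w)\sum_j\Big[\phi(u_j)+\beta_j(w)\,\chi(\|v-c_j\|^2)\,\psi(u_j)\Big],\qquad v\in\mathbb R^s.$$

Appendix B shows that, for absolute constants $C_0$ and $A\ge2$,
$$\|\nabla_wG\|\le C_0\sqrt K,\quad\|\nabla_vG\|\le\frac A2-1,\quad\|\nabla\beta_j\|\le\frac{C_0}K,\quad\|\nabla\bar c_k\|\le\frac{C_0q}K, \tag{9}$$
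and that $\nabla\bar c_k$ is Lipschitz with constant $\kappa:=C_0q/K^2$. Fix $R=2(C_0+1)K^{3/2}$. Then $\kappa R=O(1)$.

Let $H(w)=\|w\|^2/2$ for $\|w\|\le2R$, and $H(w)=2R\|w\|-2R^2$ otherwise. With $v=y+\kappa H(w)\mathbf 1$ and $h=0$, the instance is
$$\begin{aligned}f(x)&=K\tau-A\sum_{k=1}^sv_k+\frac{H(w)}{2K}-G(w,v),\\ g_k(x)&=4sA\big(v_k-\bar c_k(w)\big)-K\tau,\qquad1\le k\le s,\\ g_{s+1}(x)&=-K\tau .\end{aligned} \tag{10}$$
The objective and $g_{s+1}$ are exact. A sample of the other constraints is obtained by replacing each $c_j$ with $c_j+K^2\xi_j$ in $\bar c$. The coordinates of the blocks $\xi_j\in\mathbb R^s$ are independent, with density $\cos^2(\pi z/2)$ on $[-1,1]$.

**Lemma 7.** *In the original units, (10) has convex constraints and satisfies A1–A4 with $x^1=0$, $\varrho=1$, and constants $L,\sigma,L_F,B$ that depend only on $s$.*

The proof is in Appendix B. We next show that all approximate KKT points lie at the end of the chain.

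**Lemma 8.** *There is $\iota\in(0,1)$, depending only on $s$, such that the following holds for large $K$. If $\lambda\ge0$ and*
$$\Big\|\nabla f(x)+\sum_k\lambda_k\nabla g_k(x)\Big\|\le\iota,\qquad\sum_k\lambda_k|g_k(x)|\le\iota, \tag{11}$$
*then $\|w\|<R$ and $u_K\ge K$.*

*Proof.* The $y_k$-component of (11) gives $|4sA\lambda_k-A|\le A/2$. Thus $\frac1{8s}\le\lambda_k\le\frac3{8s}$ for $k\le s$. The $\tau$-component gives $\sum_{k\le s+1}\lambda_k\ge1-1/K$, so $\lambda_{s+1}\ge1/2$.

The second inequality in (11) now yields $|K\tau|\le2\iota$ and $|g_k(x)|\le8s\iota$. Hence $|v_k-\bar c_k(w)|\le2\iota$, and for small $\iota$,
$$\|v-\bar c(w)\|\le1. \tag{12}$$

Change coordinates from $(w,y,\tau)$ to $(w,v,\tau)$. The $w$-gradient of the Lagrangian then has norm at most $(1+2\kappa R\sqrt s)\iota$, which is at most $1/4$ for small $\iota$. The constraints contribute $O(q/K)$ to this gradient. For large $K$, therefore,
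$$\big\|\nabla H(w)/(2K)-\nabla_wG(w,v)\big\|\le3/8. \tag{13}$$
If $\|w\|\ge R$, the first term has norm at least $(C_0+1)\sqrt K$, contradicting (9). So $\|w\|<R$, and $\zeta=1$ near $w$.

Suppose that $u_j<K$ for some $j$, and take the smallest such index. By (9) and the disjointness of the supports,
$$\langle U_j,\nabla_wG\rangle=\phi'(u_j)+\beta_j(w)\chi(\|v-c_j\|^2)\psi'(u_j)+O(1/K).$$
Both displayed terms are nonnegative. If $|u_j|\ge2$, the first equals $1$. Otherwise $u\in\mathcal C_j$, so $\beta_j(w)=1$ and $\bar c(w)=c_j$. By (12), the second term then equals $1$.

In either case $\langle U_j,\nabla_wG\rangle\ge1-O(1/K)$. But $\langle U_j,\nabla H\rangle/(2K)=u_j/(2K)<1/2$, which contradicts (13). ∎

### B. The Cost of Finding the Keys

We need one estimate about the noise. The square root of its density has a weak derivative of squared $L^2$-norm $\pi^2/4$. A shift by $\delta$ therefore changes this square root by at most $\pi|\delta|/2$ in $L^2$. The squared $L^2$-distance between square roots of densities is subadditive over products, and the distance bounds total variation. Hence the laws of $N$ independent copies of $c+K^2\xi_j$ and of $K^2\xi_j$ satisfy
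$$\mathrm{TV}\le\frac{\pi\sqrt N\,\|c\|}{2K^2}. \tag{14}$$

**Lemma 9.** *Let $(U_j)$ be uniformly random, and let the keys be independent and uniform on $[0,q]^s$. Take $D=\lceil CK^3\log K\rceil$ and $N=\lfloor c_*q^s\rfloor$, with $C$ large and $c_*>0$ small, depending on $s$. If an algorithm makes fewer than $KN/4-1$ calls, then with probability at least $3/4$ its output has $\|w\|\ge2R$ or $|u_K|\le1$.*

*Proof.* Treat the output as one more query, and continue with arbitrary queries afterward.

*An ideal oracle.* Let $\mathcal I_j$ be the instance obtained by replacing $U_j,\dots,U_K$ with zero. In $\mathcal I_j$, the functions $\beta_l$ vanish for $l>j$, and $\psi(u_j)=0$. Its answers therefore depend only on $U_1,\dots,U_{j-1}$, on $(c_l,\xi_l)_{l<j}$, and on $c_j+K^2\xi_j$.

The ideal oracle keeps a *stage* $j$, initially $1$. While $j\le K$, a query *hits* if $\|v-c_j\|<2$. On a hit, the stage increases by one. The oracle then answers from $\mathcal I_j$, using the updated stage.

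Call a query made in stage $j$ *blind* if $\|w\|\ge2R$, or if $|u_l|\le1$ for all $l\ge j$. The true and ideal answers to a blind query coincide. In the first case, $\zeta$ and its gradient vanish. In the second case:

- $\phi(u_l)=\phi'(u_l)=0$ for $l\ge j$;
- $\beta_l$ vanishes near the query for $l>j$;
- $\beta_j$ is locally independent of $u_j$;
- the term containing $\psi(u_j)$ vanishes with its gradient unless the query hits, and on a hit the ideal oracle retains $U_j$.

*Queries are blind.* In the ideal run, a query made in a stage at most $l$ is determined by the algorithm's randomness, the keys, the samples, and $U_1,\dots,U_{l-1}$. Given these, $U_l$ is uniform on the unit sphere of a subspace of dimension at least $D-K$. By the spherical cap bound, the query has $\|w\|<2R$ and $|u_l|>1$ with probability at most $2\exp(-(D-K)/(8R^2))$.

A union bound shows that the first $KN/4$ queries are all blind with probability at least $7/8$. On this event, the true and ideal runs agree on those queries.

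*Stages are long.* Fix $j\le K$. Condition on all directions, on the algorithm's randomness, and on all keys and noise blocks with index less than $j$. These determine the ideal run up to its entry into stage $j$. The key $c_j$ and the blocks $\xi_j$ of all samples remain independent, with their original laws.

Until a hit occurs, the next $N$ queries depend on $c_j$ only through at most $N$ independent copies of $c_j+K^2\xi_j$. Reusing a sample gives no new copy. Replace these copies with $K^2\xi_j$, and continue as if no hit had occurred. By (14), this changes the probability of a hit by at most $\pi\sqrt{sN}\,q/(2K^2)$.

After the replacement, the queries are independent of $c_j$. One of them then hits with probability at most $N(4/q)^s$. Since $q^s=K^4/q^2$, both bounds are at most $1/4$ for small $c_*$.

Thus each stage lasts more than $N$ queries with conditional probability at least $1/2$; stages never reached count as long. By Hoeffding's inequality, at least $K/4$ of the stages $1,\dots,K$ are long, except with probability $e^{-K/8}\le1/8$. With probability at least $3/4$, the output is therefore a blind query made in a stage at most $K$. ∎

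**Theorem 2.** *For every $s\ge1$ there are positive constants $c,L,\sigma,L_F,B$, depending only on $s$, with the following property. For any $n$ and all small $\epsilon$, no randomized algorithm making at most $c\,\epsilon^{-p_s}$ SFO calls in total returns an $\epsilon$-KKT point on every instance satisfying A1–A5 with $\varrho=1$, $m=s+1$, $h=0$ and $d=\tilde O(\epsilon^{-3/2})$. This remains true if (4) is weakened to $\mathbb E\sum_k\lambda_k|g_k(\hat x)|\le\epsilon$.*

*Proof.* Set $K=\lfloor\iota/(10\sqrt\epsilon)\rfloor$ and suppose that the output meets the weakened criterion. By Markov's inequality, with probability at least $0.9$ it lies within scaled distance $1$ of a point satisfying (11).

Let $s\ge6$. By Lemma 8, the output then has $\|w\|<R+1$ and $u_K\ge K-1$. This holds on every instance, and hence on the random instance of Lemma 9. That lemma forces
$$\Omega(KN)=\Omega\big(K^{5-8/(s+2)}\big)=\Omega(\epsilon^{-p_s})$$
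calls.

For $1\le s<6$, use the linear program in $(y,\tau)\in\mathbb R^2$ given by
$$f=K\tau-2y,\qquad g_1=8(y-c_1)-K\tau,\qquad g_2=\dots=g_{s+1}=-K\tau .$$
Here $c_1\in\{0,5\}$, and a sample replaces $c_1$ with $c_1+K^2\xi$. The assumptions hold as in Appendix B. The derivation of (12), with the identical constraints merged, shows that (11) implies $|y-c_1|\le1$ for $\iota=1/2$. The output thus identifies $c_1$ with probability at least $0.9$. By (14), this requires $\Omega(K^4)=\Omega(\epsilon^{-2})$ samples. ∎

## VI. Conclusion

With $s\ge1$ noisy constraints, the optimal SFO exponent for (P) is $\max\{2,\,5/2-4/(s+2)\}$. It equals $2$ through $s=6$, rises to $37/18$ at $s=7$, and approaches the exponent $5/2$ of [2] without reaching it. The formula balances two ways of learning a constraint value: sampling it, and trying the possibilities.

The result concerns oracle calls for fixed $s$. The constants in D-SWEEP grow exponentially with $s$, its communication and memory are not optimized, and we have not tested it numerically. The lower bound uses one exact constraint. If $h=0$ and all $s\ge2$ constraints are noisy, our theorems place the exponent between $p_{s-1}$ and $p_s$. The lower bound also does not cover the looser criterion in which complementarity may fail by $\sqrt\epsilon$.

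## Appendix A: Proof of Lemma 2

Consider a random vector with variance at most $V$. Form $O(\log K)$ independent group means, each from $\lceil36V/\eta^2\rceil+1$ samples. By Chebyshev's inequality, each is within $\eta/3$ of the true mean with probability at least $3/4$. By Hoeffding's inequality, a strict majority are, except with probability $K^{-10}$.

On that event, some group mean is within $2\eta/3$ of a strict majority of the group means. Any such group mean is within $\eta$ of the true mean. We return one if it exists, and an arbitrary group mean otherwise.

For Fresh, apply this estimator to the network average of
$$\Big(\nabla f_i(x,\xi_i),\ \big(\nabla g_{ik}(x,\xi_i),\ g_{ik}(x,\xi_i)/K\big)_{k\le s}\Big).$$
One sample costs $n$ calls and has variance at most $(2s+1)K^2\sigma^2/n$.

For Move, draw a uniform agent $i$ and a new sample $\xi_i$. Form the vector whose blocks are $\nabla f_i(x,\xi_i)-\nabla f_i(a,\xi_i)$ and, for each $k\le s$,
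$$\nabla g_{ik}(x,\xi_i)-\nabla g_{ik}(a,\xi_i),\qquad\frac{g_{ik}(x,\xi_i)-g_{ik}(a,\xi_i)-\langle\nabla g_{ik}(a,\xi_i),x-a\rangle}R .$$
This costs two calls. The numerator is the integral of a gradient difference along the segment from $a$ to $x$. By A3 and Minkowski's inequality, its root mean square is at most $LR^2/2$. The whole vector thus has second moment at most $(2s+1)L^2R^2$.

Its mean lists the gradients of the functions $\bar g_k^x-\bar g_k^a$ and, for $k\ge1$, their values at $x$ divided by $R$. Adding the estimated affine functions to $M$ gives the required model. Both procedures treat the agents symmetrically. ∎

## Appendix B: Proof of (9) and Lemma 7

*Derivative bounds.* The squared distance to a closed convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. Hence $\nabla\beta_j$ has norm $O(1/K)$ and Lipschitz constant $O(1/K^2)$. The corresponding bounds for $\zeta$ are $O(1/R)$ and $O(1/R^2)$.

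Since the supports are disjoint, any function $\zeta\sum_j\alpha_j\beta_j$ with $|\alpha_j|\le\alpha$ has
$$\text{size at most }\alpha,\qquad\text{gradient }O(\alpha/K),\qquad\text{smoothness constant }O(\alpha/K^2). \tag{15}$$
Taking $\alpha=q$ gives the claims about $\bar c$.

On the support of $\zeta$, the sum defining $G$ has size at most $2R\sqrt K+3$. Its $w$-gradient is $O(\sqrt K)$, its $v$-gradient is $O(1)$, and it is $O(1)$-smooth. The product rule gives the rest of (9) and shows that $G$ is $O(1)$-smooth. All these constants are absolute and do not depend on the choice of $R\ge K$.

*Convexity.* The function $\kappa H-\bar c_k$ is convex on the ball $\|w\|\le2R$, by the choice of $\kappa$. It equals $\kappa H$ outside this ball and is continuously differentiable. Its derivative along every line is therefore nondecreasing. Hence each $g_k$ is convex.

*Smoothness and noise.* Since $\kappa\|\nabla H\|\le2\kappa R=O(1)$, the map $x\mapsto(w,v,\tau)$ has a bounded, Lipschitz Jacobian. Only its $v$-component is nonlinear, and the $v$-gradients in (10) are $O(1)$. Thus $f$ and the $g_k$ are $O(1)$-smooth, and $\|\nabla f\|=O(K)$.

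The noise has mean zero. By (15) with $\alpha=K^2$, it has size $O(K^2)$, gradient $O(K)$ and smoothness constant $O(1)$. Returning to the original units gives A2, A3 and the Lipschitz bound in A4.

*Strong Slater condition.* Raising $\tau$ by one lowers every constraint by $K$. In the original units this gives $\varrho=1$.

*Initial gap.* The origin is feasible and $F(0)=0$. At a feasible point, $\tau\ge0$ and $A\sum_kv_k\le Asq+K\tau/4$. Also $G\le K^2+3$. Therefore $f\ge-K^2-Asq-3$ on $\mathcal X$.

A point with maximum violation $V$ becomes feasible when $\tau$ is raised by $V/K$, and this raises $f$ by $V\le\gamma V$. So the same lower bound holds for $F$ everywhere, and $B=O(1)$. ∎
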